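# On the Existence of Local Means

Claude

*Autonomous unpublished manuscript*

The local mean of a distribution $P$ on $\Re^p$ at a point $z$ is the limit of $\gamma^{-2}E(X-z\mid |X-z|\le\gamma)$ as $\gamma\to0$. It is known to exist if $P$ has a smooth positive density on $\Re^p$ or on a smooth submanifold. For these spherical windows we prove a sharp converse, with no assumption on $P$. Up to a null set, the set where the local mean exists has three parts: atoms; pieces of surfaces of the little Zygmund class $\lambda^2$, on which $P$ has a density with respect to surface measure; and a full-dimensional part, on which $P$ has an approximately differentiable density $f$ and the local mean equals $\nabla f/((p+2)f)$. Conversely, every distribution of this form can be altered on a set of arbitrarily small mass so that its local mean exists almost everywhere. The surfaces are of class $C^{1,a}$ for all $a<1$, but they may meet every $C^2$ surface of the same dimension in a null set, and the densities on them need not be smooth.

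*AMS subject classifications:* 62G07, 62H05, 28A75, 41A17.

*Key words and phrases:* Bernstein inequality, intrinsic dimension, local covariance, local moments, mean shift, rectifiability, Zygmund class.

## 1. INTRODUCTION

Müller and Yan [14] introduced local moments as rescaled limits of the moments of a distribution conditioned on a shrinking window. They showed that for a twice differentiable density these limits describe the local geometry of the density. The basic example is the local mean. With the spherical window $B(z,\gamma)=\{x:|x-z|\le\gamma\}$, it is defined on the support of the distribution $P$ of $X$ by

$$\mu_\gamma(z)=\frac1{\gamma^2}E\{X-z\mid X\in B(z,\gamma)\},\qquad \mu(z)=\lim_{\gamma\to0}\mu_\gamma(z).\tag{1.1}$$

Suppose that $P$ has a smooth positive density $f$ on a smooth $k$-dimensional submanifold with mean curvature vector $\mathbf H$. Then

$$\mu(z)=\frac1{k+2}\Big\{\frac{\nabla f(z)}{f(z)}+\frac{\mathbf H(z)}2\Big\}.\tag{1.2}$$

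See Fukunaga and Hostetler [5] for $k=p$, and compare Hein *et al.* [7] for $k<p$. Other windows and weights are treated in [14] and in Strähl *et al.* [17].

In these results the geometry is assumed and the local mean is computed from it. We ask what geometry an arbitrary distribution must have if its local mean exists.

First order answers to related questions are known in geometric measure theory. Mattila and Preiss [11] studied measures for which all $\mu_\gamma$ vanish. Mayboroda and Volberg [12] showed that a measure with positive and finite upper $k$-density is carried by countably many $C^1$ surfaces if its normalized centers of mass are square integrable over scales. Villa [20] proved the converse. Criteria without density assumptions, based on comparing the whole measure in a window with a flat measure, are due to Azzam *et al.* [1] and Dąbrowski [2]. David *et al.* [3] and Ghinassi [6] obtain $C^{1,a}$ regularity from the masses of balls and from flatness coefficients, respectively.

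The normalization in (1.1) is of second order. Formula (1.2) suggests that it should force $C^2$ surfaces and differentiable densities. Menne's theorem [13], that integral varifolds of locally bounded first variation are carried by $C^2$ surfaces, points the same way. In full dimension we prove the expected conclusion, together with (1.2). For $p=1$ this is a form of the theorem of Marcinkiewicz and Zygmund [9] on symmetric derivatives. In the dimensions $1\le k\le p-1$ both expectations fail. The exact class of surfaces is a Zygmund class, and the density is unrestricted.

Our proofs use the rotational symmetry of the window. They cover ellipsoids after a linear change of variables, but for $p\ge2$ they do not cover the cubes used in [14].

Section 2 contains the structure theorem and its converse. Consequences for local sample moments are given in Section 3 and applications in Section 4. All proofs are collected in Section 5.

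## 2. DISTRIBUTIONS WITH LOCAL MEANS

Let $P$ be a Borel probability measure on $\Re^p$, and let $A$ be a Borel subset of its support. Definition (1.1) applies equally to any nonzero finite measure. We use one of two assumptions.

(A1) $\limsup_{\gamma\to0}|\mu_\gamma(z)|<\infty$ for every $z\in A$.

(A2) The local mean $\mu(z)\in\Re^p$ exists for every $z\in A$.

Neither assumption involves uniformity or integrability in $z$, and nothing is assumed outside $A$.

A function $g:\Re^k\to\Re^{p-k}$ belongs to the Zygmund class $\Lambda^2$ if

$$g=\sum_{j\ge0}g^{(j)},\qquad g^{(j)}\in C^3,\qquad \|D^lg^{(j)}\|_\infty\le\omega_j2^{j(l-2)},\quad 0\le l\le3,\tag{2.1}$$

with bounded $\omega_j$. It belongs to the little Zygmund class $\lambda^2$ if one can take $\omega_j\to0$.

We use only (2.1). The equivalent classical description is that $g$ is bounded and $C^1$, and that $Dg(v+h)-2Dg(v)+Dg(v-h)$ is $O(|h|)$, respectively $o(|h|)$, uniformly in $v$; compare [19]. Locally, $C^2\subset\lambda^2\subset\Lambda^2\subset C^{1,a}$ for all $a<1$.

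A $k$-dimensional graph of class $\Lambda^2$ or $\lambda^2$ is a set $\{(v,g(v)):v\in\Re^k\}$ with $g$ in that class, up to a permutation of coordinates. We write $\mathcal H^k$ for $k$-dimensional Hausdorff measure.

**THEOREM 2.1.** *Under* (A1), *$A$ is the union of a $P$-null set and disjoint Borel sets $A_0,\dots,A_p$ with the following properties.*

(i) *$A_0$ is countable.*

(ii) *For $1\le k\le p-1$, the set $A_k$ is covered by countably many $k$-dimensional graphs of class $\Lambda^2$, and on $A_k$ the distribution $P$ has a positive density $f$ with respect to $\mathcal H^k$.*

(iii) *On $A_p$ the distribution $P$ has a positive Lebesgue density $f$, and $A_p$ is a countable union of Borel sets on each of which $f$ agrees with a $C^1$ function.*

*Under* (A2), *the graphs in* (ii) *can be taken of class $\lambda^2$, and*

$$\mu(z)=\frac{\nabla f(z)}{(p+2)f(z)}\qquad\text{for $P$-almost all }z\in A_p.\tag{2.2}$$

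In (2.2), $\nabla f$ is the approximate gradient, that is, the gradient of the $C^1$ functions in (iii).

The next result shows that (ii) cannot be improved. Functions of $v$ are regarded also as functions on the graph.

**THEOREM 2.2.** *Let $1\le k\le p-1$, let $\Gamma$ be a $k$-dimensional graph of class $\lambda^2$, let $f:\Re^k\to(0,\infty)$ be bounded and continuous, and let $U$ be a bounded open set meeting $\Gamma$. There is a finite measure on $U$ of the form*

$$P=f\,\mathcal H^k|_\Gamma+\rho(x)\,dx,\qquad\rho\ge0,$$

*whose local mean exists $P$-almost everywhere and vanishes $P$-almost everywhere on $\Gamma$. If $\Gamma$ is only of class $\Lambda^2$, there is a measure of this form with $\limsup_{\gamma\to0}|\mu_\gamma|<\infty$ $P$-almost everywhere.*

Together, the two theorems give a characterization of Lusin type.

**COROLLARY 2.1.** *For a distribution $Q$ on $\Re^p$, the following are equivalent.*

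(a) *For every $\varepsilon>0$ there are a finite measure $P$ and a compact set $K$ such that $P|_K=Q|_K$, $P(K^c)+Q(K^c)<\varepsilon$, and the local mean of $P$ exists $P$-almost everywhere.*

(b) *$Q$ is carried by disjoint sets $A_0,\dots,A_p$ on which it satisfies* (i)–(iii), *with graphs of class $\lambda^2$.*

*The equivalence also holds if existence of the local mean is replaced by $\limsup_{\gamma\to0}|\mu_\gamma|<\infty$, and $\lambda^2$ by $\Lambda^2$.*

The main difficulty in Theorem 2.1 is the following. After passing to a set $E$ on which (A1) is uniform, the mass outside $E$ can shift the mean in a window by an amount known only to be $o(\gamma)$, whereas the information to be used is of size $\gamma^2$. We superpose spherical windows to form a weight with compactly supported Fourier transform. The weighted moments are then entire functions of the center. An inequality of Bernstein type carries bounds from $E$ across its gaps with no loss in the rate.

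## 3. LOCAL SAMPLE MOMENTS

Control of the first local moment already gives all local moments with even indices. Let $X_1,\dots,X_n$ be independent with distribution $P$. Let $\hat\mu(z)$ and $\hat\Sigma(z)$ be $\gamma^{-2}$ times the mean and the covariance matrix of those $X_i-z$ for which $X_i\in B(z,\gamma)$. We write $\pi_T$ for the orthogonal projection onto a subspace $T$.

**COROLLARY 3.1.** *Assume* (A1) *and let $1\le k\le p$. For $P$-almost every $z\in A_k$, the ratio $\gamma^{-k}P(B(z,\gamma))$ has a positive finite limit, and there is a $k$-dimensional subspace $T=T(z)$ such that for every multiindex $\alpha$*

$$\gamma^{-|\alpha|}E\{(X-z)^\alpha\mid X\in B(z,\gamma)\}\to E\,Y^\alpha,\tag{3.1}$$

*where $Y$ is uniform on the unit ball of $T$. If $\gamma\to0$ and $n\gamma^k\to\infty$, then*

$$\hat\Sigma(z)\xrightarrow{p}\pi_T/(k+2).\tag{3.2}$$

*If also* (A2) *holds and $n\gamma^{k+2}\to\infty$, then $\hat\mu(z)\xrightarrow{p}\mu(z)$.*

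## 4. APPLICATIONS

### 4.1. *Dimension and Tangent Spaces*

Under the conditions of (3.2), the number of eigenvalues of $\hat\Sigma(z)$ above $1/(2p+4)$ is a consistent estimate of $k$, and the span of their eigenvectors consistently estimates $T(z)$. Thus (A1) alone justifies local principal components, without a manifold model.

In the other direction, $\mu_\gamma(z)$ is unbounded at $P$-almost every point where $\log P(B(z,\gamma))/\log\gamma$ fails to converge to an integer. Note that $\mu_\gamma$ is the population random walk graph Laplacian applied to the coordinate functions. Theorem 2.1 therefore gives necessary conditions for pointwise convergence of that operator with spherical windows.

### 4.2. *Density Derivatives and Mode Climbing*

Mode climbing [5, 14] moves from $z$ in the direction of the local sample mean. Under (A2), formula (2.2) justifies this direction at almost every point where the limiting local covariance is nonsingular, and no smoothness has to be assumed. Where the local covariance is singular there is no such guarantee. By Theorem 2.2, the local mean can vanish on a surface whatever its continuous positive density is.

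### 4.3. *Curvature*

By (1.2), the normal component of the local mean estimates mean curvature for data on a smooth surface. Theorem 2.2 shows that nearby mass can cancel this component, much as pressure balances a curved membrane. It can do so even when the curvature does not exist.

**COROLLARY 4.1.** *For $1\le k\le p-1$ there are a distribution $P$ whose local mean exists $P$-almost everywhere and a $k$-dimensional graph $\Gamma$ of class $\lambda^2$ such that $P(\Gamma)>0$, while $P(\Gamma\cap M)=0$ for every $k$-dimensional $C^2$ submanifold $M$.*

## 5. PROOFS AND AUXILIARY RESULTS

We write $r$ for the window size. Constants $C,c>0$ may depend on $P$, on the sets chosen and on the base point, but not on the scale. A bounded function is *of type* $\sigma$ if its Fourier transform is supported in $B(0,\sigma)$.

Let $w(x)=w_0(|x|)$ be a radial Schwartz function. Put $a=-w_0'$ and $\tilde w(x)=\int_{|x|}^\infty s^2a(s)\,ds$. By Fubini's theorem, for $z$ in the support of $P$ and $m\in\Re^p$,

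$$\int\Big\{\frac{x-z}r\,w\Big(\frac{x-z}r\Big)-r\,m\,\tilde w\Big(\frac{x-z}r\Big)\Big\}dP(x)=r\int_0^\infty s^2a(s)\{\mu_{sr}(z)-m\}\,P(B(z,sr))\,ds.\tag{5.1}$$

### 5.1. *Proof of Theorem* 2.1

We have $|\mu_r|\le1/r$, and $\mu_r(z)$ is Borel in $z$ and right continuous in $r$. By the theorems of Egorov and Lusin, $A$ is, up to a null set, a countable union of compact sets $E$ such that

$$\sup_{z\in E,\ r>0}|\mu_r(z)|<\infty,\tag{5.2}$$

and such that, under (A2), $\mu$ is continuous on $E$ and $\mu_r\to\mu$ uniformly on $E$. It suffices to treat one such $E$. Below, $\omega(r)$ denotes a bounded nondecreasing function, which may change from line to line and which tends to $0$ as $r\to0$ under (A2).

The first lemma produces a dimension and a tangent space. The use of Gaussian second moments goes back to Preiss [15], and the comparison of two polynomially related scales is in the spirit of [3].

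**LEMMA 5.1.** *For $P$-almost every $z\in E$, either $z$ is isolated in $E$, or there are $k\in\{1,\dots,p\}$, a $k$-dimensional subspace $T$ and a constant $C$ such that*

$$P(B(z,r))\le Cr^k\quad(r>0),\qquad \operatorname{dist}(x-z,T)\le C|x-z|^{21/20}\quad(x\in E).\tag{5.3}$$

*Proof.* By differentiation of measures [10, Chapter 2], $P$-almost every $z\in E$ satisfies $P(B(z,r))\ge cr^p$ for $r\le1$ and $P(B(z,r)\setminus E)=o(P(B(z,r)))$. Fix such a point and take $z=0$. With $\varphi(x)=e^{-|x|^2/2}$, let

$$n(r)=\int\varphi(x/r)\,dP,\qquad Q_r=\frac1{r^2n(r)}\int xx^T\varphi(x/r)\,dP.$$

Then $\tilde\varphi(x)=(2+|x|^2)\varphi(x)$, and for $r\le1$

$$cr^p\le n(r)\le1,\qquad rn'(r)/n(r)=\operatorname{tr}Q_r.\tag{5.4}$$

Let $G(\xi)=\int r^{-1}(x-\xi)\varphi((x-\xi)/r)\,dP(x)$, so that $DG(0)=r^{-1}n(r)(Q_r-I)$. Put $L=\log(1/r)$. For small $r$ and $|\xi|\le r^{4/3}$,

$$\int(1+|x-\xi|/r)^3\varphi((x-\xi)/r)\,dP(x)\le CL^3n(r).$$

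Indeed, $\varphi((x-\xi)/r)\le2\varphi(x/r)$ for $|x|\le rL$, and the remaining $x$ contribute $o(r^p)$. Hence $|D^2G(\xi)|\le Cr^{-2}L^3n(r)$. If also $\xi\in E$, then (5.1) and (5.2) give $|G(\xi)|\le CrL^3n(r)$. Taylor's formula now yields

$$|(Q_r-I)\xi|\le CL^3(r^2+|\xi|^2/r),\qquad \xi\in E,\ |\xi|\le r^{4/3}.\tag{5.5}$$

For $1\le j\le p$ define the widths

$$d_j(h)=\min_{\dim S=j-1}\ \max_{x\in E\cap B(0,h)}\operatorname{dist}(x,S),$$

where $S$ runs over linear subspaces. Call $h$ *$j$-thick* if $d_j(h)\ge h^{11/10}$. The following two statements hold for all $h$ below some $h_0$.

(I) *If $h$ is $j$-thick and $h^{3/4}\le r\le h^{3/5}$, then at least $j$ eigenvalues of $Q_r$ are $\ge1-r^{1/20}$.*

Let $S$ be spanned by the eigenvectors whose eigenvalues are within $h^{1/20}$ of $1$. By (5.5), each point of $E\cap B(0,h)$ is within $CL^3h^{6/5-1/20}<h^{11/10}$ of $S$. Hence $\dim S\ge j$.

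(II) *If at least $j$ eigenvalues of $Q_r$ are $\ge1/2$ for every $r\in[h^{1.04},h^{1.02}]$, then $d_j(h)\ge h^{21/20}$.*

By (5.4), this interval contains an $r$ with $\operatorname{tr}Q_r\le C$. The part of $Q_r$ coming from points outside $E_h=E\cap B(0,h)$ has trace at most

$$\frac1{n(r)}\int_0^\infty s^3e^{-s^2/2}P(B(0,sr)\setminus E_h)\,ds.$$

The range $s\le h/r$ contributes $o(1)(2+\operatorname{tr}Q_r)$, and the range $s>h/r\ge h^{-0.02}$ contributes $o(1)$. So the part of $Q_r$ coming from $E_h$ has $j$ eigenvalues $\ge1/4$. For every $S$ of dimension $j-1$ there are then a unit vector $e\perp S$ and a point $x\in E_h$ with $|e\cdot x|\ge r/2\ge h^{21/20}$. This proves (II).

By (I) and (II), if $h$ is small and $j$-thick, then so is $h^\tau$ for every $\tau\in[0.6,0.72]$. Every number in $(0,1/2]$ is a product of such factors $\tau$. Hence, after decreasing $h_0$, thickness of $h$ implies thickness of all scales in $[h^{1/2},h_0]$. For each $j$, therefore, either all sufficiently small scales are $j$-thick or none is.

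If no small scale is $1$-thick, then $0$ is isolated in $E$. Otherwise let $k$ be the largest $j$ for which all small scales are $j$-thick. By (I), $\operatorname{tr}Q_r\ge k(1-r^{1/20})$ for all small $r$. Integrating (5.4) gives $n(r)\le Cr^k$, which is the first part of (5.3).

The second part is trivial for $k=p$. For $k<p$ and small $h$ there is a $k$-dimensional subspace $T_h$ such that $E_h$ lies within $h^{11/10}$ of $T_h$. Let $\theta$ be the largest singular value of $\pi_{T_h^\perp}$ restricted to $T_{h/2}$, with unit singular vector $e\in T_{h/2}$. Then $\theta|e\cdot x|\le2h^{11/10}$ on $E_{h/2}$.

By (I) and (II), some $x\in E_{h/2}$ has distance at least $(h/2)^{21/20}$ from $T_{h/2}\cap e^\perp$. This point satisfies $|e\cdot x|\ge ch^{21/20}$, so $\theta\le Ch^{1/20}$. Along dyadic scales $T_h$ thus converges to a subspace $T$ at the rate $h^{1/20}$, and (5.3) follows. ∎

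The isolated points of the sets $E$ form $A_0$. Now fix $k$, an integer $N$, and a splitting $x=(v,y)\in\Re^k\times\Re^q$ of the coordinates, where $q=p-k$. Consider the points of $E$ at which (5.3) holds with $C\le N$ and with $T$ the graph of a linear map of norm at most $N$. They form a closed set, and every subset of small diameter is a Lipschitz graph.

After a further countable decomposition we may therefore assume that $E=\{(v,u(v)):v\in F\}$, where $F\subset\Re^k$ is compact, $u$ is Lipschitz, and (5.3) holds uniformly on $E$. For $k=p$ we have $E=F$.

By (5.3), the projection of $P|_E$ onto $\Re^k$ has a bounded Lebesgue density. Thus $P|_E$ has a density $f$ with respect to $\mathcal H^k$, and Lebesgue null subsets of $F$ may be discarded. Take $z\in E$ above a Lebesgue point where the projected density is positive, and with $P(B(z,r)\setminus E)=o(P(B(z,r)))$. At such a point, and hence $P$-almost everywhere on $E$,

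$$r^{-k}\int\phi\Big(\frac{x-z}r\Big)dP(x)\to f(z)\int_T\phi\,d\mathcal H^k,\qquad 0<f(z)<\infty,\tag{5.6}$$

for continuous $\phi$ of compact support. By (5.3), this extends to Schwartz functions $\phi$.

The next lemma carries bounds across the gaps of $F$. Inequalities of Bernstein type on sets of positive measure go back to Privalov. For their connection with the equilibrium measure, see Totik [18].

**LEMMA 5.2.** *Let $F\subset\Re^k$ be compact. For Lebesgue almost every $v_0\in F$ and every $N\ge1$ there is a constant $C$ with the following property for all small $r$. If $W$ is of type $N/r$ and $\|W\|_\infty\le r^{-N}$, then*

$$\sup_{B(v_0,2r)}r^j|D^jW|\le C\sup_{v\in F}\frac{|W(v)|}{(1+|v-v_0|/r)^N}+Cr^3,\qquad0\le j\le3.$$

*Proof.* We first show that for almost every $v_0\in F$ there is a constant $C$ such that

$$|S(v_0+\zeta)|\le e^{Cn|\zeta|}\max_F|S|\tag{5.7}$$

for all $n$, all complex polynomials $S$ of degree at most $n$, and all $\zeta\in\mathbb C^k$.

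Let $k=1$ and let $F$ have positive measure. Let $\nu$ be its equilibrium measure, and put $\mathcal G(\zeta)=\int\log|\zeta-s|\,d\nu(s)-\log\operatorname{cap}F$. By Frostman's theorem, $\mathcal G\ge0$ on $\mathbb C$, and $\mathcal G=0$ on $F$ outside a polar set, hence almost everywhere on $F$. By Bernstein's lemma, $|S|\le e^{n\mathcal G}\max_F|S|$ on $\mathbb C$. See [16, Theorems 3.3.4 and 5.5.7].

If $\mathcal G(v_0)=0$, then for $t>0$

$$\mathcal G(v_0+it)=\tfrac12\int\log\Big(1+\frac{t^2}{(v_0-s)^2}\Big)d\nu(s)\le Ct\,\nu^*(v_0).$$

Here $\nu^*$ is the Hardy–Littlewood maximal function, which is finite almost everywhere. The function $\mathcal G$ increases with $|\operatorname{Im}\zeta|$, and it is positive and harmonic in the upper half plane. So for $|\zeta|\le t$, Harnack's inequality gives

$$\mathcal G(v_0+\zeta)\le\mathcal G(v_0+\operatorname{Re}\zeta+it)\le C\,\mathcal G(v_0+it).$$

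This proves (5.7) for $k=1$.

For general $k$, consider the points of $F$ at which (5.7) holds with a given $C$ for $\zeta$ on the first coordinate axis. They form a closed set $F_1$. By Fubini's theorem, $F_1$ has nearly full measure in $F$ if $C$ is large. Choose $F_2\subset F_1$ in the same way, using the second axis and the maximum over $F_1$, and continue. Applying these inequalities successively to translates of $S$ gives (5.7) on $F_k$, which has nearly full measure.

Now let $K$ be the weighted supremum in the lemma. Fix a Schwartz function $\chi$ of finite type without zeros on $B(0,2)$, and put $W_1(v)=W(v)\chi((v-v_0)/r)$. Then $|W_1|\le CK$ on $F$, and $W_1$ is entire with $|W_1(v_0+\zeta)|\le Cr^{-N}e^{C|\zeta|/r}$.

Let $R=1+\operatorname{diam}F$. By Cauchy's estimates, the Taylor term of degree $j$ is at most $C2^{-j}r^{-N}e^{2CR/r}$ on $|\zeta|\le R$. So a Taylor polynomial of degree $n\le C'/r$ approximates $W_1$ within $r^3$ on that ball. By (5.7), $|W_1(v_0+\zeta)|\le C(K+r^3)$ for $|\zeta|\le3r$. Cauchy's estimates and division by $\chi$ finish the proof. ∎

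For the rest of Section 5.1, $w\ge0$ is a radial Schwartz function of finite type with $w(0)>0$ and $\int w=1$. A multiple of the squared Fourier transform of a radial bump function will do. Since $\nabla\tilde w=|x|^2\nabla w$, the function $\tilde w$ is also a Schwartz function of finite type.

**LEMMA 5.3.** *Let $1\le k\le p-1$. For $P$-almost every $(v_0,u(v_0))\in E$,*

$$\inf_{\deg S\le2}\ \max_{F\cap B(v_0,r)}|u-S|\le\omega(r)r^2,\tag{5.8}$$

*where $S$ runs over $\Re^q$-valued polynomials and $\omega$ may depend on $v_0$.*

*Proof.* Take a point at which (5.6) and Lemma 5.2 hold and $F$ has Lebesgue density one. Move it to the origin. Let $T$ be the graph of $\ell$, and put $e(v)=u(v)-\ell v$. Suppose that for some $\alpha\in(0,1)$

$$|e(v)|\le C|v|^{1+\alpha},\qquad v\in F.\tag{5.9}$$

By (5.3) this is true for $\alpha=1/20$.

Let $m=\mu(0)$ under (A2), and $m=0$ otherwise. For $\xi\in\Re^p$, let $V_r(\xi)$ be $r^{-k}$ times the last $q$ coordinates of the left side of (5.1), with $z$ replaced by $\xi$. Then $V_r$ is of type $C/r$. Since $P$ is finite and $P(B(0,s))\le Cs^k$, for each fixed $j$

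$$r^j|D^jV_r(\xi)|\le C\min\{r^{-k},(1+|\xi|/r)^k\}.\tag{5.10}$$

By (5.1)–(5.3), we also have $|V_r(z)|\le\omega(r)\,r\,(1+|z|/r)$ on $E$. To see that $\omega(r)\to0$ under (A2), use uniform convergence and continuity of $\mu$ for $|z|\le r^{1/2}$, and the factor $1+|z|/r$ for the other $z$.

Define on $\Re^k$ the vector and the $q\times q$ matrix

$$b_r(v)=rV_r(v,\ell v),\qquad B_r(v)=-r\,\partial_yV_r(v,\ell v).$$

Both are of type $C/r$. Expand $V_r(v,u(v))$ in its second argument around $\ell v$. With (5.9) and (5.10), this gives

$$|B_r(v)e(v)-b_r(v)|\le C\varepsilon_r(1+|v|/r)^{k+4}\quad(v\in F),\qquad \varepsilon_r=\omega(r)r^2+r^{1+2\alpha}.\tag{5.11}$$

By radial symmetry,

$$\int_T(x-\xi)w(x-\xi)\,d\mathcal H^k(x)=-\pi_{T^\perp}\xi\int_Tw(x-\xi)\,d\mathcal H^k(x).$$

So by (5.6) and (5.10), $B_r(rv)$ converges locally uniformly in $v$ to a positive multiple of the lower right $q\times q$ block of $\pi_{T^\perp}$. This block is positive definite, because $T$ is a graph. For small $r$ we can thus define $u_r=B_r^{-1}b_r$ on $B(0,2r)$, and

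$$|e-u_r|\le C\varepsilon_r\qquad\text{on }F\cap B(0,2r).\tag{5.12}$$

To compare consecutive scales we clear denominators. With $\operatorname{adj}$ denoting the adjugate, put

$$W=\det(B_{2r})\operatorname{adj}(B_r)\,b_r-\det(B_r)\operatorname{adj}(B_{2r})\,b_{2r}.$$

This function is defined on all of $\Re^k$, is of type $C/r$, and is bounded by a power of $1/r$. On $F$ we substitute (5.11). The terms containing $e$ cancel, and we get $|W(v)|\le C\varepsilon_{2r}(1+|v|/r)^N$ for a fixed $N$.

On $B(0,2r)$ we have $W=\det(B_r)\det(B_{2r})(u_r-u_{2r})$, and the determinants are bounded away from zero. Lemma 5.2 and (5.10) therefore give

$$r^j|D^j(u_r-u_{2r})|\le C\varepsilon_{2r}\qquad\text{on }B(0,2r),\quad0\le j\le3.\tag{5.13}$$

Let $r$ be dyadic, and suppose first that $2\alpha<1$, so that $\varepsilon_{2r}\le Cr^{1+2\alpha}$. Summing (5.13) over larger scales gives $|D^2u_r|\le Cr^{2\alpha-1}$ on $B(0,2r)$. Summing over smaller scales shows that $Du_r(0)$ converges to a limit $\ell'$, with error $O(r^{2\alpha})$.

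By (5.12) and $e(0)=0$, it follows that $|e(v)-\ell'v|\le C|v|^{1+2\alpha}$ on $F$. Since $F$ has density one at $0$, (5.9) forces $\ell'=0$. So (5.9) holds with $2\alpha$ in place of $\alpha$.

After four such steps, $\alpha=4/5$, and then $\varepsilon_{2r}\le\omega(r)r^2$. Summing (5.13) with $j=3$ over larger scales gives $|D^3u_r|\le\omega(r)/r$ on $B(0,2r)$. Now (5.8) follows from (5.12), with $S$ equal to $\ell$ plus the second order Taylor polynomial of $u_r$. ∎

The next step is an extension argument of Whitney type; compare Jonsson and Wallin [8].

**LEMMA 5.4.** *The set of $v_0\in F$ at which* (5.8) *holds is, up to a Lebesgue null set, a countable union of compact sets on each of which $u$ agrees with a function in $\Lambda^2$. Under* (A2) *these functions can be taken in $\lambda^2$.*

*Proof.* By Egorov's theorem it suffices to treat a compact $F'\subset F$ on which (5.8) is uniform, and such that $F$ fills at least half of every small ball centered in $F'$.

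Let $r_j=2^{-j}$ for $j\ge j_0$, with $j_0$ large. Let $U_j$ be the open $r_j$-neighborhood of $F'$, and let $\{v_{ji}\}_i$ be a maximal $r_j$-separated subset of $F'$. Take smooth functions $\chi_{ji}\ge0$ supported in $B(v_{ji},3r_j)$ with $\sum_i\chi_{ji}=1$ on $U_j$. Take also smooth $\eta_j$ supported in $U_j$ and equal to $1$ on $F'$. All of these can be chosen with $l$th derivatives $O(r_j^{-l})$.

Let $S_{ji}$ be a polynomial of degree at most two within $\omega(r_j)r_j^2$ of $u$ on $F\cap B(v_{ji},6r_j)$. Put $G_j=\sum_i\chi_{ji}S_{ji}$. On $U_{j+1}$,

$$G_{j+1}-G_j=\sum_{i,i'}\chi_{ji}\,\chi_{j+1,i'}\,(S_{j+1,i'}-S_{ji}),$$

and boundedly many terms are nonzero at each point. In a nonzero term, the polynomial difference is at most $\omega(r_j)r_j^2$ on $F\cap B(v_{j+1,i'},3r_{j+1})$, hence on half of that ball. Since its degree is at most two, its $l$th derivatives are at most $C\omega(r_j)r_j^{2-l}$ on the whole ball. Therefore

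$$g=\eta_{j_0}G_{j_0}+\sum_{j\ge j_0}\eta_{j+1}(G_{j+1}-G_j)$$

has the form (2.1). On $F'$ it equals $\lim G_j=u$. ∎

Lemmas 5.3 and 5.4 prove (ii) under either assumption. The following lemma completes the proof of Theorem 2.1.

**LEMMA 5.5.** *If $k=p$, then* (iii) *holds on $E$ up to a null set, and under* (A2) *so does* (2.2).

*Proof.* Put

$$f_r(\xi)=r^{-p}\int w\Big(\frac{x-\xi}r\Big)dP(x),\qquad Y_r(\xi)=r^{-p-1}\int\frac{x-\xi}r\,w\Big(\frac{x-\xi}r\Big)dP(x).$$

Differentiation shows that $\partial_rf_r=r\operatorname{div}Y_r$. By (5.6), $f_r\to f$ almost everywhere on $E$.

Write $-\nabla w(x)=xw_1(x)$, with $w_1$ a radial Schwartz function. Applying (5.1) to $w$ and to $w_1$ shows that $Y_r$ and $\nabla f_r$ are uniformly bounded on $E$. Both are of type $C/r$ and are $O(r^{-p-1})$ everywhere. By Lemma 5.2, for almost every $z\in E$ and all small $r$, we have $|\nabla f_r|\le C$ on $B(z,2r)$ and $r|DY_r(z)|\le C$. The latter bound gives $|f_r(z)-f(z)|\le Cr$.

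On a subset where these bounds are uniform, the choice $r=|z-z'|$ gives $|f(z)-f(z')|\le C|z-z'|$ for nearby points. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure [4, 3.1.16]. This proves (iii).

Under (A2), we may also assume that $f$ is continuous on $E$ and that $r^{-p}P(B(z,r))$ converges uniformly on $E$. By (5.1) and two integrations by parts in $s$, $\nabla f_r\to(p+2)f\mu$ uniformly on $E$. Likewise $Y_r$ converges uniformly on $E$ to a constant multiple of $f\mu$.

Subtract from $\nabla f_r$ and $Y_r$ their limits at $z$, and apply Lemma 5.2 again. The weighted suprema now tend to zero. Hence for almost every $z\in E$,

$$\sup_{B(z,2r)}|\nabla f_r-(p+2)f(z)\mu(z)|\to0,\qquad f_r(z)-f(z)=o(r).$$

By Egorov's theorem, the second relation is uniform on sets of nearly full measure. Within such a set,

$$f(z')-f(z)=(p+2)f(z)\mu(z)\cdot(z'-z)+o(|z'-z|),$$

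which gives (2.2) at its points of density. ∎

### 5.2. *Proof of Theorem* 2.2

We treat $\lambda^2$. For $\Lambda^2$ the construction is the same, and the error estimates hold with $O$ in place of $o$. We construct a locally finite measure on $\Re^p$ and then restrict it to $U$.

Let $\Gamma$ be the graph of $g$. Put $q=p-k$, $\sigma=\mathcal H^k|_\Gamma$, $L=\log(1/r)$, and $g_r=\sum_{2^{-j}\ge r}g^{(j)}$. By (2.1), uniformly in $v$, $|s|\le r$ and $0<d\le Cr$,

$$|D^2g_r|\le CL,\qquad|Dg-Dg_r|=o(r),\qquad|D^2g_d(v+s)-D^2g_r(v)|\le o(1)(1+|\log(r/d)|).\tag{5.14}$$

Also, on $|s|\le r$, the function $g(v+s)$ differs from $g(v)+Dg(v)s+\frac12D^2g_r(v)[s,s]$ by $o(r^2)$, and their derivatives in $s$ differ by $o(r)$.

*Two model integrals.* For a linear map $\ell:\Re^k\to\Re^q$ with graph $T$, put $J(\ell)=\det(I+\ell^T\ell)^{1/2}$ and $\iota y=\pi_{T^\perp}(0,y)$. The map $\iota$ is a bijection from $\Re^q$ to $T^\perp$. For $\eta\in\Re^q$ and a symmetric $\Re^q$-valued bilinear map $H$, define

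$$\Psi_\ell(\eta,H)=\int_{|x(s)|\le1}x(s)\,J(\ell+Hs)\,ds,\qquad x(s)=\big(s,\ \eta+\ell s+\tfrac12H[s,s]\big).$$

For small $(\eta,H)$, the function $|x(s)|$ crosses the level $1$ exactly once on each ray, and it does so transversally. Hence $\Psi$ is smooth in $(\ell,\eta,H)$ there. By central symmetry, $\Psi_\ell(-\eta,0)=-\Psi_\ell(\eta,0)$. The second difference below thus vanishes when $\eta=0$ and when $H=0$, so

$$|\Psi_\ell(\eta,H)+\Psi_\ell(-\eta,H)-2\Psi_\ell(0,H)|\le C|\eta||H|.\tag{5.15}$$

For $\eta=0$ the surface is a graph over $T$ with slope $O(|H|)$. Its area element over $T$ is $1+O(|H|^2)$. Its part in the unit ball projects onto a set lying between the balls of radii $1-C|H|^2$ and $1$. Hence $\pi_T\Psi_\ell(0,H)=O(|H|^2)$, and

$$\Psi_\ell(0,H)=\iota\,\mathcal K(\ell)H+O(|H|^2)\tag{5.16}$$

for a linear map $\mathcal K(\ell)$ that depends smoothly on $\ell$.

Next write $x=(s,\ell s+y)$. For $b\in\Re^q$,

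$$\int_{|x|\le1}x\,\frac{b\cdot y}{|y|^q}\,ds\,dy=\iota\,\Theta(\ell)b,\qquad\Theta(\ell)=\int_{|x|\le1}\frac{yy^T}{|y|^q}\,ds\,dy.\tag{5.17}$$

The component along $T$ vanishes because $y$ depends only on $\pi_{T^\perp}x$. The matrix $\Theta(\ell)$ is positive definite, and polar coordinates in $(s,y)$ show that it is smooth in $\ell$. Define

$$\beta_d(v)=\Theta(Dg_d(v))^{-1}\,\mathcal K(Dg_d(v))\,D^2g_d(v).$$

Then $|\beta_d|\le C\log(1/d)$ for $d<1/2$.

*The measure.* Let $f_0=\sup f$. For $j\ge1$, let $f_j(v)$ be the supremum of $f$ over the dyadic cube of side $2^{-j}$ containing $v$. Then $f_j$ decreases to $f$. Choose $h_j\downarrow0$ with $h_j\le4^{-4j}$ and

$$\int_{h_{j+1}}^{h_j}\frac{dh}{h\log(1/h)}\ge j.$$

Define $\Phi(v,h_j)=f_{j-1}(v)$, interpolate linearly in $\log\log(1/h)$, and put $\Phi=f_0$ for $h\ge h_1$. Then $\Phi(v,0+)=f(v)$, and as $h\to0$, uniformly in $v$,

$$0\le\partial_h\Phi(v,h)\le\frac{o(1)}{h\log(1/h)}.\tag{5.18}$$

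By the Borel–Cantelli lemma, almost every $v$ has, for all $j$, distance at least $c(v)4^{-j}$ from the boundary of its cube of side $2^{-j}$. If $h_j\ge r^3$, this distance is at least $c(v)r^{3/4}$. So for such $v$ and small $r$,

$$\Phi(\cdot,h)\text{ is constant on }B(v,r)\text{ for every }h\ge r^3.\tag{5.19}$$

Let $s_q$ be the area of the unit sphere of $\Re^q$, with $s_1=2$. At the point $(v,g(v)+y)$ with $0<h=|y|<1/2$, put

$$\rho=h^{1-q}\Big\{\frac{J(Dg_h(v))}{s_q}\,\partial_h\Phi(v,h)+C_0\log\frac1h-\Phi(v,h)\,\frac{\beta_h(v)\cdot y}{h}\Big\},\tag{5.20}$$

and put $\rho=0$ elsewhere. For large $C_0$, the expression (5.20) is positive. The function $\rho$ is locally integrable, and it is $C^1$ near Lebesgue almost every point. Hence the local mean of $P=f\sigma+\rho\,dx$ exists $P$-almost everywhere off $\Gamma$.

Write $\rho\,dx=P_1+P_2$, where $P_1$ comes from the first term of (5.20). The measure $P_1$ will offset the variation of $f$, and $P_2$ will offset the curvature.

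Fix $z=(v,g(v))$ satisfying (5.19), and let $\ell=Dg(v)$. Put

$$\mathcal M(\nu)=r^{-k-2}\int_{B(z,r)}(x-z)\,d\nu(x).$$

Since $P(B(z,r))\ge cr^k$, it suffices to show that $\mathcal M(P)=o(1)$. Only the points $(v+s,g(v+s)+y)$ with $|s|\le r$ and $|y|\le C_1r$ matter, where $C_1=1+\sup|Dg|$.

*Step 1: translates of the surface.* Let $\sigma_y$ be $\sigma$ translated by $(0,y)$. For $|y|\le cr$, replace $g$ by its quadratic approximation. Positions change by $o(r^2)$ and area elements by $o(r)$. By transversality, membership in $B(z,r)$ changes only for a set of $s$ of measure $o(r^{k+1})$. Hence, uniformly in $|y|\le cr$,

$$\mathcal M(\sigma_y)=r^{-1}\Psi_\ell\big(y/r,\ rD^2g_r(v)\big)+o(1).$$

In particular, by (5.14) and (5.16),

$$\mathcal M(\sigma)=\iota\,\Theta(\ell)\beta_r(v)+o(1)=O(L).\tag{5.21}$$

Let $\Delta(h)$ be the average of $\mathcal M(\sigma_y)-\mathcal M(\sigma)$ over $|y|=h$. We claim that

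$$|\Delta(h)|\le C(1+Lh/r)\quad(h\le cr),\qquad\int_{cr}^{C_1r}|\Delta(h)|\,dh\le CLr.\tag{5.22}$$

The first bound follows from (5.15). For the second, replace $g$ by its tangent map. The average of $\mathcal M(\sigma_y)$ over $|y|=h$ then vanishes by symmetry. The replacement changes positions by $O(r^2L)$ and area elements by $O(rL)$. It changes membership in the ball only for a set of $(s,y)$ of volume $O(r^{p+1}L)$. Since $|y|^{1-q}\le Cr^{1-q}$ in this range, each of these errors contributes $O(Lr)$ to the integral. So does $\mathcal M(\sigma)$, by (5.21).

*Step 2: the measure $f\sigma+P_1$.* By (5.14) and (5.18), replacing $J(Dg_h)$ by $J(Dg)$ changes $\mathcal M(P_1)$ by $o(1)$. After this replacement, $P_1$ is the integral over $h$ of the measures $\partial_h\Phi(\cdot,h)\sigma$, each translated by $(0,y)$ and averaged over $|y|=h$.

Move the layers with $h<r^3$ back onto $\Gamma$. By the transversality used in Step 1, this changes $\mathcal M$ by $o(1)$. Together with $f\sigma$, these layers now form $\Phi(\cdot,r^3)\sigma$. By (5.19), this weight and the weights of all remaining layers are constant on the ball. Thus

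$$\mathcal M(f\sigma+P_1)=\Phi(v,C_1r)\,\mathcal M(\sigma)+\int_{r^3}^{C_1r}\partial_h\Phi(v,h)\,\Delta(h)\,dh+o(1).$$

The integral is $o(1)$ by (5.18), (5.22) and $\Phi(v,cr)-f(v)\to0$. Also $\Phi(v,C_1r)-\Phi(v,r)=o(1/L)$. With (5.21) we obtain

$$\mathcal M(f\sigma+P_1)=\Phi(v,r)\,\iota\,\Theta(\ell)\beta_r(v)+o(1).\tag{5.23}$$

*Step 3: the measure $P_2$.* The region $|y|<r^3$ contributes $O(r^2L)$. For $r^3\le h\le C_1r$ and $|s|\le r$, relations (5.14), (5.18) and (5.19) give

$$|\Phi(v+s,h)\beta_h(v+s)-\Phi(v,r)\beta_r(v)|\le o(1)(1+|\log(r/h)|).$$

Since $\int_0^{C_1r}(1+|\log(r/h)|)\,dh=O(r)$, we may replace $\Phi\beta$ in (5.20) by the constant $\Phi(v,r)\beta_r(v)$, with an error $o(1)$ in $\mathcal M$.

Next replace $g$ by its tangent map, which moves points by $O(r^2L)$. For each fixed $y$, membership in the ball changes only for a set of $s$ of measure at most $Cr^k(rL)^{1/2}$. The resulting error in $\mathcal M$ is $O(L(rL)^{1/2})=o(1)$.

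After these replacements, the logarithmic term of (5.20) is even and contributes nothing. By (5.17),

$$\mathcal M(P_2)=-\Phi(v,r)\,\iota\,\Theta(\ell)\beta_r(v)+o(1).$$

Adding (5.23) gives $\mathcal M(P)=o(1)$. ∎

### 5.3. *Proof of Corollary* 2.1

If (a) holds, apply Theorem 2.1 to $P$ on almost all of $K$, for a sequence $\varepsilon\to0$. This gives (b).

Assume (b). By Lusin's theorem there are finitely many disjoint compact sets $K_i$ whose union $K$ satisfies $Q(K^c)<\varepsilon/2$, each of one of three kinds:

- a single atom;
- a subset of a graph on which $Q$ has a continuous positive density;
- a set on which $Q$ has a positive Lebesgue density that agrees with a $C^1$ function.

In the first case let $P_i$ be the atom. In the second, extend the density to a bounded continuous positive function and take $P_i$ from Theorem 2.2. In the third, let $P_i$ have the $C^1$ function as its density on a neighborhood of $K_i$ where that function is positive.

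Restrict the $P_i$ to disjoint open neighborhoods $U_i$ of the $K_i$, chosen so small that $\sum_iP_i(U_i\setminus K_i)<\varepsilon/2$. Their sum satisfies (a). The argument for $\Lambda^2$ is the same. ∎

### 5.4. *Proof of Corollary* 3.1

The limit measure in (5.6) gives no mass to the unit sphere. Hence $\gamma^{-k}P(B(z,\gamma))$ has a positive finite limit, and the conditional law of $(X-z)/\gamma$ converges weakly to the law of $Y$. This gives (3.1).

If $n\gamma^k\to\infty$, the number $N_n$ of observations in the window, divided by $n\gamma^k$, converges in probability to a positive constant. Given $N_n$, these observations are independent with the conditional law, and $|X_i-z|\le\gamma$. Chebyshev's inequality gives (3.2). It also gives $\hat\mu(z)-\mu_\gamma(z)=O_p((n\gamma^{k+2})^{-1/2})$, which proves the last assertion. ∎

### 5.5. *Proof of Corollary* 4.1

Let

$$\psi(t)=\sum_{j\ge1}j^{-1/2}4^{-j}\cos(2^jt),\qquad g(v)=(\psi(v_1),0,\dots,0).$$

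Then $g\in\lambda^2$. Take $P$ from Theorem 2.2 with $f=1$, normalized to mass one.

Suppose that the graph of $g$ meets a $k$-dimensional $C^2$ submanifold in a set of positive $\mathcal H^k$ measure. At a point of density of the intersection the tangent spaces agree, so the submanifold is locally a $C^2$ graph over $\Re^k$. By Fubini's theorem, $\psi$ then agrees with a $C^2$ function on a set $Z\subset\Re$ of positive measure. The first derivatives agree at all points of density of $Z$.

For $2^{-n-1}\le h\le2^{-n}$, splitting the series at $j=n$ gives

$$\frac{\psi'(t+h)-\psi'(t)}h=-\sum_{j\le n}j^{-1/2}\cos(2^jt)+O(1).$$

If $t$ is a point of density of $Z$ and $n$ is large, we can choose $h$ so that $t+h$ is also such a point. The left side is then bounded in $n$. So the partial sums on the right are bounded at almost every point of $Z$.

A lacunary trigonometric series whose partial sums are bounded at each point of a set of positive measure has square summable coefficients [21, Chapter V, Section 6]. This contradicts $\sum1/j=\infty$. ∎

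## REFERENCES

1. J. Azzam, X. Tolsa, and T. Toro, Characterization of rectifiable measures in terms of $\alpha$-numbers, *Trans. Amer. Math. Soc.* **373** (2020), 7991–8037.
2. D. Dąbrowski, Sufficient condition for rectifiability involving Wasserstein distance $W_2$, *J. Geom. Anal.* **31** (2021), 8539–8606.
3. G. David, C. Kenig, and T. Toro, Asymptotically optimally doubling measures and Reifenberg flat sets with vanishing constant, *Comm. Pure Appl. Math.* **54** (2001), 385–449.
4. H. Federer, "Geometric Measure Theory," Springer, New York, 1969.
5. K. Fukunaga and L. D. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, *IEEE Trans. Inform. Theory* **21** (1975), 32–40.
6. S. Ghinassi, Sufficient conditions for $C^{1,\alpha}$ parametrization and rectifiability, *Ann. Acad. Sci. Fenn. Math.* **45** (2020), 1065–1094.
7. M. Hein, J.-Y. Audibert, and U. von Luxburg, Graph Laplacians and their convergence on random neighborhood graphs, *J. Mach. Learn. Res.* **8** (2007), 1325–1368.
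8. A. Jonsson and H. Wallin, "Function Spaces on Subsets of $\mathbb R^n$," Harwood, London, 1984.
9. J. Marcinkiewicz and A. Zygmund, On the differentiability of functions and summability of trigonometrical series, *Fund. Math.* **26** (1936), 1–43.
10. P. Mattila, "Geometry of Sets and Measures in Euclidean Spaces," Cambridge Univ. Press, Cambridge, 1995.
11. P. Mattila and D. Preiss, Rectifiable measures in $\mathbb R^n$ and existence of principal values for singular integrals, *J. London Math. Soc.* **52** (1995), 482–496.
12. S. Mayboroda and A. Volberg, Boundedness of the square function and rectifiability, *C. R. Math. Acad. Sci. Paris* **347** (2009), 1051–1056.
13. U. Menne, Second order rectifiability of integral varifolds of locally bounded first variation, *J. Geom. Anal.* **23** (2013), 709–763.
14. H.-G. Müller and X. Yan, On local moments, *J. Multivariate Anal.* **76** (2001), 90–109.
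15. D. Preiss, Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, *Ann. of Math.* **125** (1987), 537–643.
16. T. Ransford, "Potential Theory in the Complex Plane," Cambridge Univ. Press, Cambridge, 1995.
17. C. Strähl, J. F. Ziegel, and L. Dümbgen, Local estimation of a multivariate density and its derivatives, arXiv:1812.09322, 2018.
18. V. Totik, Polynomial inverse images and polynomial inequalities, *Acta Math.* **187** (2001), 139–160.
19. H. Triebel, "Theory of Function Spaces," Birkhäuser, Basel, 1983.
20. M. Villa, A square function involving the center of mass and rectifiability, *Math. Z.* **301** (2022), 3207–3244.
21. A. Zygmund, "Trigonometric Series," 2nd ed., Vol. I, Cambridge Univ. Press, Cambridge, 1959.
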